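# Crawl, Jump, Overshoot: The Price of Certified Queries under Generalized Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

Under $(L_0,L_1)$-smoothness, a gradient measurement certifies the curvature of a convex objective only within distance about $1/L_1$. We determine what it costs to respect this limit. Let $R$ bound the distance to a minimizer and put $q=L_1R$. For methods that query within distance $s/L_1$ of the convex hull of their earlier queries, the number of sub-Gaussian stochastic gradients needed for accuracy $\varepsilon$ and confidence $1-\alpha$ is

$$\Theta\Big(q+\frac{q^{4/3}}{s}+\sqrt{\frac{L_0R^2}{\varepsilon}}+\frac{\sigma^2R^2}{\varepsilon^2}\ln\frac e\alpha\Big)$$

for every $s\ge1$, with no hidden logarithms. Certified methods ($s=1$) therefore pay $q^{4/3}$ to cross the large-gradient region, whereas unrestricted methods are known to pay $q$. For $s\gtrsim\ln q$, the same formula holds when steps are unrestricted but the optimality gap at a query may exceed the best earlier gap by a factor of at most $e^s$. Consequently, every minimax-optimal method, randomized or not, must on some instance evaluate the objective where the gap is $\exp(\Omega(q^{1/3}))$ times larger than at a point it has already visited. One single-loop momentum method attains the whole trade-off.

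## 1 Introduction

We consider the problem

$$\min_{x\in\mathbb R^d}f(x),$$

where $f$ is convex and is observed through unbiased stochastic gradients with noise level $\sigma$. In the $(L_0,L_1)$-smooth model of Zhang et al. (2020), the curvature at $x$ is at most $L_0+L_1\|\nabla f(x)\|$. This bound changes by a constant factor over a distance $1/L_1$, and it can grow by $e^s$ over a distance $s/L_1$. If a minimizer lies within distance $R$ of the starting point, the problem has three dimensionless parameters:

$$q=L_1R,\qquad U=L_0R^2/\varepsilon,\qquad V=\sigma^2R^2/\varepsilon^2 .$$

With exact gradients, accelerated methods were developed by Gorbunov et al. (2025), Vankov et al. (2025) and Tyurin (2026). With stochastic gradients, Gaash et al. (2025) analyzed clipped SGD, and El Bakkali El Kadi and Gorbunov (2026) obtained acceleration under heavy-tailed noise.

Dvinskikh et al. (2026) added a structural requirement. Their method ARC-SG places each query in a ball of radius $O(1/L_1)$ whose smoothness has been certified by earlier measurements, so that momentum cannot carry it into unexplored regions of high curvature. Its bound has the factors $q^{1/2}$ on $\sqrt U$ and $q^3$ on $V$, and an additive term $q^2$ when only $R$ is known. Their Open Problem 1 asks whether the factors can be removed, what the smallest additive *entry price* is, and whether a lower bound in $q$ exists.

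For unrestricted methods, Rudomanov et al. (2026a, 2026b) answered these questions: the complexity is $\Theta(q+\sqrt U+V\ln(e/\alpha))$. Their optimal method gives up certification. It begins with steps of length $\sqrt q/L_1$, over which the curvature bound can grow by $e^{\sqrt q}$. This leaves open whether such jumps are a convenience or a necessity.

We show that they are necessary, and we find the exact exchange rate between step length, overshoot and oracle calls. The entry price of certified methods is $q^{4/3}$. Steps of length $s/L_1$, or loss spikes of size $e^s$, reduce it to $q+q^{4/3}/s$ and no further.

The exponent has a geometric explanation. Measure length in units of $1/L_1$. Suppose that the way to the minimizer consists of $m$ orthogonal legs of length $\rho$, and that each leg becomes visible only after the gap has dropped by another constant factor. The radius constraint is $\rho\sqrt m\lesssim q$. The curvature in the direction of an early leg must also fall from $e^{\Theta(m)}$ to a constant, which takes a distance of order $m$, so $\rho\gtrsim m$. The total length $m\rho$ is largest at $m\asymp\rho\asymp q^{2/3}$, where it is $q^{4/3}$. A method that tries to jump along a leg may hit a wall that it could not have detected.

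| Method | Oracle | Queries | Oracle calls when only $R$ is known |
|---|---|---|---|
| Clipped GD (Vankov et al. 2025) | exact | certified | $O(q^2+U)$ |
| Tyurin (2026) | exact | no restriction imposed | $O(q^2+\sqrt U)$ |
| ARC-SG (Dvinskikh et al. 2026) | stochastic | certified | $\widetilde O(q^2+q^{1/2}\sqrt U+q^3V)$ plus noise burn-in |
| El Bakkali El Kadi and Gorbunov (2026) | stochastic | no restriction imposed | $\widetilde O(q^2+\sqrt U+V)$ |
| Rudomanov et al. (2026b) | stochastic | steps $\sqrt q/L_1$ | $\Theta(q+\sqrt U+V\ln\frac e\alpha)$ |
| **Theorem 3**, $s=1$ | stochastic | certified | $\Theta(q^{4/3}+\sqrt U+V\ln\frac e\alpha)$ |
| **Theorem 3** | stochastic | steps $s/L_1$, or spikes $e^s$ | $\Theta(q+q^{4/3}/s+\sqrt U+V\ln\frac e\alpha)$ |

*Table 1. The symbol $\Theta$ marks a matching lower bound in the stated class. The spike version of the last row requires $s\ge8+3\ln q$.*

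Two other lines of work are related. Ball-oracle methods (Carmon et al. 2020) limit the region that one call can see, but move the center of the ball freely. Here the movement itself is limited. Wu et al. (2024) showed that non-monotone behavior speeds up gradient descent on the logistic loss. Our lower bound concerns all first-order methods.

**Contributions.**

- We prove a lower bound for randomized methods with bounded steps or bounded loss spikes. To our knowledge, it is the first to separate either class from unrestricted methods under generalized smoothness.
- We give a matching stochastic method for every step length. At $s=1$ it settles Open Problem 1 of Dvinskikh et al. (2026) within their certified-query model.
- We determine the dependence on a bound $\Delta$ on the initial gap. The term $q\ln(L_1^2\Delta/L_0)$ in earlier analyses becomes $q\sqrt{\ln(L_1^2\Delta/L_0)}$, which is optimal for certified methods until it saturates at $q^{4/3}$.
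- We extend the upper bound to strongly convex objectives.

## 2 Preliminaries

Write $f^\star=\min f$, $\Delta_x=f(x)-f^\star$ and $G_x=\|\nabla f(x)\|$. We use the assumptions of Dvinskikh et al. (2026).

**Assumption 1 (Convexity).** The function $f$ is convex and differentiable, and it has a minimizer $x^\star$ with $\|x^0-x^\star\|\le R$.

**Assumption 2 (Generalized smoothness).** If $\|y-x\|\le1/L_1$, then $\|\nabla f(y)-\nabla f(x)\|\le(L_0+L_1G_x)\|y-x\|$.

**Assumption 3 (Sub-Gaussian oracle).** A call at $x$ returns $\nabla f(x)+\zeta$. Conditionally on the past, $\mathbb E\zeta=0$ and $\mathbb E\exp(\|\zeta\|^2/\sigma^2)\le e$. For $\sigma=0$ the oracle is exact.

Throughout, $q\ge9$, which can always be arranged by increasing $L_1$. We allow a bound $\Delta_{x^0}\le\Delta$ with $\Delta\in[L_0R^2,\infty]$, where $\Delta=\infty$ means that only $R$ is known. Set

$$H=\min\{\ln(L_1^2\Delta/L_0),\ q^{2/3}\},\qquad\bar\Delta=\max\{\varepsilon,\ L_0/L_1^2\}.$$

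Then $\ln q\le H\le q^{2/3}$. A point $x$ is an *$\varepsilon$-solution* if $\Delta_x\le\varepsilon$. All constants hidden by $O$, $\Omega$ and $\Theta$ are absolute.

**Local and stable runs.** A run is the sequence of queries $x_0=x^0,x_1,x_2,\dots$, with repetitions allowed.

**Definition 1.** Let $s\ge1$. A run is *$s$-local* if, for all $n\ge1$,

$$\operatorname{dist}\big(x_n,\operatorname{conv}\{x_0,\dots,x_{n-1}\}\big)\le s/L_1 .$$

It is *$s$-stable* if, for all $n\ge1$,

$$\Delta_{x_n}+\bar\Delta\le e^s\min_{i<n}\,(\Delta_{x_i}+\bar\Delta).$$

We call $1$-local runs *certified*. ARC-SG is certified, because each of its new query points lies within $1/(2L_1)$ of a previously queried point. Stability puts no limit on step length, and the additive term $\bar\Delta$ ignores fluctuations at small gaps. Neither notion restricts the output.

Let $N^{\rm loc}(s)$ be the least $N$ such that, in every dimension, some randomized method with at most $N$ calls has the following guarantee. For every admissible objective and oracle, with probability at least $1-\alpha$, the run is $s$-local and the output is an $\varepsilon$-solution. Define $N^{\rm st}(s)$ in the same way for $s$-stable runs.

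**Normalization.** For the upper bound, first replace $L_0$ by $\max\{L_0,L_1^2\varepsilon\}$. This preserves Assumption 2 and $\bar\Delta$, and it increases $\sqrt U$ by at most $q$. Then pass to the function $u\mapsto(L_1^2/L_0)f(u/L_1)$. This leaves $q$ and $V$ unchanged and gives

$$L_0=L_1=\bar\Delta=1,\qquad R=q,\qquad\varepsilon\le1. \tag{1}$$

**Growth, descent and margin.** The following facts are known. Part (d) is a case of Lemma 2.7 of Vankov et al. (2025). Appendix A contains short proofs.

**Lemma 1.** Under (1), let $M_x=1+G_x$ and $\Phi(G)=(1+G)\ln(1+G)-G$. For all $x,y$:

(a) $M_y\le e^{\|y-x\|}M_x$.

(b) If $\|y-x\|\le1$, then $f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\frac12M_x\|y-x\|^2$.

(c) $M_x\le2(1+\Delta_x)$ and $1+\Delta_y\le2e^{\|y-x\|}(1+\Delta_x)$.

(d) $\langle\nabla f(x),x-x^\star\rangle\ge\Delta_x+\Phi(G_x)$.

**Mini-batches.** Let $\mathrm{GradEst}(x,B)$ be the mean of $B$ calls at $x$. Call a random vector $\zeta$ *$\nu$-sub-Gaussian* if $\mathbb E\exp(\|\zeta\|^2/\nu^2)\le e$.

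**Lemma 2.** (a) For an absolute constant $c_b$, the error of $\mathrm{GradEst}(x,B)$ is conditionally $(c_b\sigma/\sqrt B)$-sub-Gaussian.

(b) A centered $\omega$-sub-Gaussian scalar $X$ satisfies $\mathbb Ee^{\lambda X}\le e^{\lambda^2\omega^2}$ for all $\lambda>0$.

## 3 The SLM Method

We describe **SLM** (speed-limited momentum) in the units (1). It maintains a main point $y$, a leading point $z$ and a weight $A$. The quantity $h=\ln(1/(64A))$ tracks the logarithm of the current gradient scale. An iteration is *far* if $h\ge\sqrt q$ and *near* otherwise. Put

$$\Lambda=\ln(4/\alpha),\qquad B_k=1+\big\lfloor16c_b^2\sigma^2\big(1+\ln(8k^2/\alpha)\big)\big\rfloor .$$

**Algorithm 1 (SLM).** Set $y=z=x^0$ and $A=0$, with the convention $1/0=\infty$. For $k=1,2,\dots$, while $A<q^2/\varepsilon$, do the following.

1. *Speed limit.* Let $\bar\theta=1/16$ if the iteration is far, and $\bar\theta=1/(16\sqrt{\max\{q,A\}})$ if it is near. Set
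$$v=z-y,\qquad\theta=\min\Big\{\bar\theta,\ \frac s{4\|v\|}\Big\},\qquad x=y+\theta v .$$

2. *Measurement.* Set $\widehat M=\|\mathrm{GradEst}(x,B_k)\|+5/4$.

3. *Re-anchoring.* If $A\widehat M<1/64$, set $y^+=x$, $z^+=z$ and $A^+=1/(32\widehat M)$.

4. *Main step.* Otherwise choose
$$(a,\beta)=\begin{cases}\big(\min\{\theta A,\ h/(16\widehat M)\},\ 0\big)&\text{if far},\\[2pt]\big(\min\{\theta A,\ 1/(8\theta\widehat M)\},\ 4\big)&\text{if near}.\end{cases}$$
Draw a fresh estimate $\tilde g=\mathrm{GradEst}\big(x,\ B_k+\lceil3\cdot2^{10}c_b^2\sigma^2\Lambda a/\varepsilon\rceil\big)$ and set
$$A^+=A+\frac a2,\qquad\tau=\frac a{A^+},\qquad z^+=z-a\tilde g,\qquad y^+=y+\tau v-\beta\tau a\tilde g .$$

5. Replace $(y,z,A)$ by $(y^+,z^+,A^+)$.

When the loop ends, return $y$.

**Inherited ingredients.** The pattern of measuring the curvature, clipping the weight and drawing a second sample comes from the second stage of Rudomanov et al. (2026b). They also count clipped steps by the decrease of a potential and use Lemma 1(d) at large gradients. Double sampling appears in Gaash et al. (2025), and a similar damping of accelerated steps in Carmon et al. (2022).

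**New ingredients.** The speed limit makes the run local, and re-anchoring makes it stable. The weight $A$ grows by $a/2$ rather than $a$. This leaves room in the potential for the kinetic energy $\frac12\|v\|^2$, familiar from the heavy-ball method (Polyak 1964). Its dissipation bounds the total length of the trajectory.

## 4 Main Results

Define

$$\mathcal N(s)=q+\frac{q\sqrt H}s+\sqrt U+V\ln\frac e\alpha .$$

**Theorem 1 (Upper bound).** Let Assumptions 1–3 hold, and let $s\ge1$, $\varepsilon>0$ and $\alpha\in(0,1)$. With probability at least $1-\alpha$:

(i) SLM returns an $\varepsilon$-solution after $O(\mathcal N(s))$ calls.

(ii) Consecutive queries are at distance at most $s/L_1$, so the run is $s$-local.

(iii) $\Delta_{x_n}+\bar\Delta\le200q^2e^{s/4}(\Delta_{x_i}+\bar\Delta)$ for all $i<n$. In particular, the run is $s$-stable if $s\ge8+3\ln q$.

The method uses neither function values nor $\Delta$.

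**Theorem 2 (Lower bound).** Let $s\ge1$, $\alpha\le1/4$, $H\ge1400$ and $\varepsilon\le e^{H/700}L_0/L_1^2$. For an absolute constant $c>0$,

$$N^{\rm loc}(s)\ge\frac{c\,q\sqrt H}s,\qquad N^{\rm st}(s)\ge\frac{c\,q\sqrt H}{s+\ln q}.$$

Both bounds hold even if the oracle returns $f(x)$ and $\nabla f(x)$ exactly.

**Theorem 3 (The trade-off).** Let $\alpha\le1/4$. Suppose either that $\Delta=\infty$ and $8\varepsilon\le L_0R^2$, or that $\varepsilon\le L_0/L_1^2$. Then

$$N^{\rm loc}(s)=\Theta(\mathcal N(s))\ \ \text{for }s\ge1,\qquad N^{\rm st}(s)=\Theta(\mathcal N(s))\ \ \text{for }s\ge8+3\ln q .$$

For $\Delta=\infty$ we have $q\sqrt H=q^{4/3}$. The unrestricted rate of Rudomanov et al. (2026b) is then recovered at $s=q^{1/3}$, and the next statement shows that overshoot on this scale cannot be avoided.

**Corollary 1 (Optimal methods overshoot).** Let $\Delta=\infty$ and $\varepsilon=L_0/L_1^2$, and let the oracle be exact. Fix $C\ge1$ and let $q$ be sufficiently large. Suppose a method makes at most $Cq$ calls and returns an $\varepsilon$-solution with probability at least $7/8$ on every instance. Then on some instance, with probability at least $1/8$, there are queries $x_i,x_n$ with $i<n$ and

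$$\Delta_{x_n}+\varepsilon>\exp\big(cq^{1/3}/(2C)\big)\,(\Delta_{x_i}+\varepsilon).$$

**Theorem 4 (Strongly convex case).** Let Assumptions 1–3 hold and let $f$ be $\mu$-strongly convex. With probability at least $1-\alpha$, SLM with distance-halving restarts has an $s$-local run and returns an $\varepsilon$-solution after

$$O\Big(q+\frac{q^{4/3}}s+\sqrt{\frac{L_0}\mu}\,\ln\Big(e+\frac{\mu R^2}\varepsilon\Big)+\frac{\sigma^2}{\mu\varepsilon}\ln\frac e\alpha\Big)$$

calls.

For $s=1$, this removes the product $q\sqrt{L_0/\mu}$ and the noise burn-in terms from the strongly convex bound of Dvinskikh et al. (2026).

**Proof ideas.** Apart from a small gradient correction, a main step moves $y$ by $\tau\|v\|$. The speed limit can therefore be active only $O(s^{-1}\sum\tau\|v\|)$ times. We estimate this sum in two ways. Below the level $h=q^{2/3}$, the dissipation of kinetic energy gives $\sum\tau\|v\|^2=O(q^2)$, while $\sum\tau=O(H)$. Above that level, the margin in Lemma 1(d) gives length $O(q^2/h)$. The two estimates meet at $q^{4/3}$.

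For the lower bound, we write the objective as a minimum over an auxiliary variable $t$ that agrees with the function value up to a factor of two. A leg is visible only when $t$ is small enough, so a method cannot explore while keeping its loss high. We then place one wall at a random position on a random leg. The wall contributes exactly zero until it is passed, and it grows exponentially afterwards.

## 5 Conclusion

Certification does not affect the optimization term or the statistical term under generalized smoothness. It raises the entry price from $q$ to $q^{4/3}$, and the difference can be recovered only by accepting exponentially large loss spikes.

Some questions remain. For stable runs with $s<8+3\ln q$ we prove the lower bound but no matching upper bound. Theorem 4 comes without a lower bound. The hard instances need high dimension and large $q$, the constants are not optimized, and SLM requires $L_0,L_1,R$ and $\sigma$.

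## Appendix A. Structural Lemmas

**Proof of Lemma 1.** (a) Assumption 2 gives $M_y\le(1+\|y-x\|)M_x$ when $\|y-x\|\le1$. Subdivide the segment $[x,y]$ and multiply these bounds.

(b) Integrate Assumption 2 along $[x,y]$.

(c) Apply (b) with $y=x-\nabla f(x)/M_x$. This gives $\Delta_x\ge G_x^2/(2M_x)\ge(G_x-1)/2$, which is the first claim. By (a), $\Delta_y\le\Delta_x+M_x(e^{\|y-x\|}-1)$, and the second claim follows.

(d) We may assume $G_x>0$. Let $r=\ln(1+G_x)$ and $u=x^\star+r\nabla f(x)/G_x$. Since $M_{x^\star}=1$, integrating (a) gives $\Delta_u\le e^r-1-r=G_x-r$. Convexity gives $\Delta_u\ge\Delta_x+\langle\nabla f(x),x^\star-x\rangle+rG_x$. Combine the two inequalities. $\square$

**Proof of Lemma 2.** (a) For martingale differences $\zeta_1,\dots,\zeta_B$ that are conditionally $\sigma$-sub-Gaussian, Juditsky and Nemirovski (2008, Theorem 2.1) give

$$\mathbb P\Big(\Big\|\sum_i\zeta_i\Big\|\ge\sqrt2(1+\lambda)\sigma\sqrt B\Big)\le e^{-\lambda^2/3}\qquad(\lambda\ge0).$$

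Integrating this tail proves the claim.

(b) If $\lambda\omega\le1$, use $e^u\le u+e^{u^2}$ and Jensen's inequality. Otherwise use $\lambda X\le\lambda^2\omega^2/2+X^2/(2\omega^2)$ and Jensen's inequality. $\square$

## Appendix B. Analysis of SLM

We work in the units (1). Within an iteration, write $g=\nabla f(x)$, $G=\|g\|$ and $\zeta=\tilde g-g$. The potential is

$$\Psi=\tfrac12\|z-x^\star\|^2+\tfrac12\|z-y\|^2+2A\Delta_y .$$

Initially $\Psi\le q^2/2$. At all times,

$$\|z-x^\star\|+\|v\|\le2\sqrt\Psi. \tag{2}$$

The weight $A$ increases at every iteration. In a main step, $\tau\le\theta\le1/16$. For such a step define

$$p=(1-\tau)(1-\beta\tau)\in[1-5\tau,1],\qquad w=z-x^\star+pv .$$

Both $a$ and $w$ are determined before $\tilde g$ is drawn.

### B.1 The good event

**Lemma 3.** With probability at least $1-\alpha$, every gradient estimate has error at most $1/4$, and every partial sum over the main steps satisfies

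$$\sum\Big(6a^2\|\zeta\|^2-a\langle\zeta,w\rangle\mathbf 1\{\|w\|\le2q\}\Big)\le q^2/4. \tag{3}$$

*Proof.* The case $\sigma=0$ is trivial. By Lemma 2(a) and Markov's inequality, each estimate of iteration $k$ has error above $1/4$ with probability at most $\alpha/(8k^2)$. There are at most two estimates per iteration, so these probabilities sum to less than $\alpha/2$.

Re-anchoring gives $A^+<1/32$, and a main step gives $A^+\le33A/32$. Hence $A$ never exceeds $\frac{33}{32}q^2/\varepsilon$, and on every trajectory

$$\sum a\le3q^2/\varepsilon. \tag{4}$$

The error $\zeta$ is conditionally $\nu$-sub-Gaussian with $\nu^2=\varepsilon/(3\cdot2^{10}\Lambda a)$. By (4),

$$\sum a^2\nu^2\le W:=q^2/(2^{10}\Lambda).$$

By Jensen's inequality, $\exp\big(\sum a^2(\|\zeta\|^2-\nu^2)/W\big)$ is a supermartingale. By Ville's inequality, with probability at least $1-\alpha/4$, all partial sums satisfy $\sum a^2\|\zeta\|^2\le W(1+\Lambda)\le q^2/512$.

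Let $X=-a\langle\zeta,w\rangle\mathbf 1\{\|w\|\le2q\}$. By Lemma 2(b), $\exp\big(\sum(\lambda X-4\lambda^2q^2a^2\nu^2)\big)$ is a supermartingale for each $\lambda>0$. With probability at least $1-\alpha/4$, all partial sums therefore satisfy $\sum X\le4\lambda q^2W+\Lambda/\lambda$. The best choice of $\lambda$ makes the right side $4q\sqrt{W\Lambda}=q^2/8$. Adding the two bounds proves (3). $\square$

For the rest of this appendix we work on the event of Lemma 3. On it,

$$M_x\le\widehat M\le G+\tfrac32\le\tfrac32M_x,\qquad\|\tilde g\|\le\widehat M . \tag{5}$$

In particular, $G\ge\widehat M/2$ whenever $\widehat M\ge3$.

In a far main step, $\widehat M\ge1/(64A)=e^h$ and $h\ge\sqrt q\ge3$. Since $\Phi(G)\ge G(\ln M_x-1)\ge G(h-\ln\frac32-1)$, such a step satisfies

$$G\ge\widehat M/2,\qquad\Phi(G)\ge Gh/2. \tag{6}$$

### B.2 The potential

**Lemma 4 (One step).** Every main step satisfies

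$$\Psi^+-\Psi\le-\tfrac14\tau\|v\|^2-a^2G^2-\tfrac12a\Phi(G)+6a^2\|\zeta\|^2-a\langle\zeta,w\rangle .$$

*Proof.* Put $\gamma=\tau/\theta\in(0,1]$ and $\eta=\beta\theta a$. Then

$$y^+=(1-\gamma)y+\gamma(x-\eta\tilde g),\qquad\eta\widehat M\le\tfrac12 . \tag{7}$$

By (5) and Lemma 1(b),

$$f(x-\eta\tilde g)-f(x)\le-\eta\langle g,\tilde g\rangle+\tfrac\eta2\|\tilde g\|^2=\tfrac\eta2(\|\zeta\|^2-G^2).$$

We have $2A^+\gamma=2a/\theta$ and $2A^+(1-\gamma)=2A+a-2a/\theta$. Convexity, applied to (7) and then in the form $\Delta_x-\Delta_y\le\theta\langle g,v\rangle$, gives

$$\begin{aligned}2A^+\Delta_{y^+}&\le2A\Delta_y+a\Delta_x+a(2/\theta-1)(\Delta_x-\Delta_y)+\beta a^2(\|\zeta\|^2-G^2)\\&\le2A\Delta_y+a\Delta_x+a(2-\theta)\langle g,v\rangle+\beta a^2(\|\zeta\|^2-G^2).\end{aligned}$$

Since $z-x=(1-\theta)v$, Lemma 1(d) gives

$$\begin{aligned}\tfrac12\|z^+-x^\star\|^2\le{}&\tfrac12\|z-x^\star\|^2-a\Delta_x-a\Phi(G)-a(1-\theta)\langle g,v\rangle\\&-a\langle\zeta,z-x^\star\rangle+\tfrac12a^2\|\tilde g\|^2 .\end{aligned}$$

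Finally, $v^+=(1-\tau)v-(1-\beta\tau)a\tilde g$, so

$$\tfrac12\|v^+\|^2\le\tfrac12\|v\|^2-\tau(1-\tau/2)\|v\|^2-ap\langle g+\zeta,v\rangle+\tfrac12a^2\|\tilde g\|^2 .$$

Add the three inequalities. The terms $a\Delta_x$ cancel. The terms in $\langle g,v\rangle$ leave

$$a(1-p)\langle g,v\rangle\le5\tau aG\|v\|\le\tfrac12\tau\|v\|^2+\tfrac{25}2\tau a^2G^2\le\tfrac12\tau\|v\|^2+a^2G^2 .$$

Using $\|\tilde g\|^2\le2G^2+2\|\zeta\|^2$, we obtain

$$\Psi^+-\Psi\le-\tfrac14\tau\|v\|^2-a\Phi(G)+(3-\beta)a^2G^2+6a^2\|\zeta\|^2-a\langle\zeta,w\rangle .$$

In a near step $\beta=4$, and the claim follows. In a far step $aG\le h/16$, so (6) gives $4a^2G^2\le aGh/4\le a\Phi(G)/2$. The claim follows in this case too. $\square$

**Lemma 5 (Budgets).** There are at most $2q$ re-anchorings. At all times $\Psi\le q^2$, and the main steps satisfy

$$\sum\tau\|v\|^2\le4q^2,\qquad\sum a^2G^2\le q^2,\qquad\sum a\Phi(G)\le2q^2. \tag{8}$$

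*Proof.* The first iteration is a re-anchoring and gives $A\ge1/(48M_{x^0})$. By Lemma 1(a), from then on

$$h\le\ln M_{x^0}\le q. \tag{9}$$

Each later re-anchoring at least doubles $A$ and requires $A<1/64$. So there are at most $2+q/\ln2\le2q$ re-anchorings.

Suppose that $\Psi\le q^2$ before each of the first $k$ iterations. By (2), $\|w\|\le2q$ in each main step among them, so (3) applies without the indicator. A re-anchoring fixes $z$ and does not increase $\|v\|$. It also satisfies

$$2A^+\Delta_x\le\frac{G\|x-x^\star\|}{16\widehat M}\le\frac q8 ,$$

so it raises $\Psi$ by at most $q/8$. Summing Lemma 4, after $k$ iterations we have

$$\Psi+\sum\Big(\tfrac14\tau\|v\|^2+a^2G^2+\tfrac12a\Phi(G)\Big)\le\frac{q^2}2+2q\cdot\frac q8+\frac{q^2}4=q^2 .$$

This closes the induction and proves (8). $\square$

### B.3 Counting iterations

**Lemma 6.** SLM stops after $K=O(q+q\sqrt H/s+q/\sqrt\varepsilon)$ iterations.

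*Proof.* Lemma 5 bounds the number of re-anchorings. We divide the main steps into three types.

*Clipped steps: $a<\theta A$.* If the step is far, (6) gives $aG\ge a\widehat M/2=h/32\ge\sqrt q/32$. If it is near, then $\widehat M>1/(8\theta^2A)\ge32$, so $aG\ge a\widehat M/2=1/(16\theta)\ge\sqrt q$. By (8), there are at most $1024q$ clipped steps.

*Free steps: $a=\theta A$ and $\theta=\bar\theta$.* These multiply $A$ by $1+\bar\theta/2$.

- A far free step lowers $h$ by $\ln(33/32)$. By (9), there are $O(q)$ of them.
- A near free step with $A\le q$ lowers $h$ by at least $1/(33\sqrt q)$. These steps occur while $-\ln(64q)\le h<\sqrt q$, so there are $O(q)$ of them.
- A free step with $A>q$ raises $\sqrt A$ by at least $1/65$. There are $O(q/\sqrt\varepsilon)$ of them.

*Speed-limited steps: $a=\theta A$ and $\theta<\bar\theta$.* Here $\theta\|v\|=s/4$ and $\tau\ge\theta/2$, so $\tau\|v\|\ge s/8$. If $A\ge q^2$, then $\bar\theta\|v\|\le\sqrt2/16<s/4$, and the step cannot be speed-limited. It therefore suffices to prove

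$$\sum_{\text{main steps with }A<q^2}\tau\|v\|=O(q\sqrt H). \tag{10}$$

By (9) and Lemma 1(c), after the first iteration $h\le2\ln(L_1^2\Delta/L_0)$, where the right side refers to the original parameters.

First consider the steps in (10) with $h\le q^{2/3}$. They have $h\le2H$, so $\ln A$ ranges over an interval of length $O(H+\ln q)=O(H)$. Since $\tau=2(A^+-A)/A^+\le2\ln(A^+/A)$, their values of $\tau$ sum to $O(H)$. By the Cauchy–Schwarz inequality and (8), they contribute $O(q\sqrt H)$.

The iterations with $h>q^{2/3}$ are far and form an initial segment of the run. They include a main step only if $H\ge q^{2/3}/2$. The vector $v$ starts at zero, re-anchoring does not increase its norm, and a main step gives $\|v^+\|\le(1-\tau)\|v\|+a\|\tilde g\|$. Telescope over this segment and use (5), (6) and (8):

$$\sum\tau\|v\|\le\sum a\widehat M\le2\sum aG\le\frac4{q^{2/3}}\sum a\Phi(G)\le8q^{4/3}=O(q\sqrt H).$$

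This proves (10). $\square$

### B.4 Proof of Theorem 1

*(i)* At termination, Lemma 5 gives $\Delta_y\le q^2/(2A)\le\varepsilon$. By (4), the number of calls is

$$O\Big(K+\sigma^2K\ln\frac{eK}\alpha+\frac{\sigma^2q^2\Lambda}{\varepsilon^2}\Big).$$

Since $K=O(q^{4/3}/\sqrt\varepsilon)$ and $\varepsilon\le1$, we have $K\ln(eK)=O(K^{3/2})=O(q^2/\varepsilon^2)$. The total is $O(K+V\ln(e/\alpha))$, which is $O(\mathcal N(s))$ in the original units.

*(ii)* Every iteration has $\|x-y\|\le s/4$. By (5) and (7), a main step has

$$\|y^+-x\|\le(1-\gamma)\frac s4+\frac\gamma2\le\frac s2 , \tag{11}$$

and a re-anchoring has $y^+=x$. Hence consecutive query points are within $3s/4$ of each other.

*(iii)* Let $x'$ be the query point of an earlier iteration, with measurement $\widehat M'$. That iteration ended with $A\ge1/(64\widehat M')$, and $A$ never decreases. By Lemma 5, (5) and Lemma 1(c), the current main point satisfies

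$$\Delta_y\le\frac{q^2}{2A}\le32q^2\widehat M'\le48q^2M_{x'}\le96q^2(1+\Delta_{x'}).$$

Applying Lemma 1(c) once more,

$$1+\Delta_x\le2e^{s/4}(1+\Delta_y)\le200q^2e^{s/4}(1+\Delta_{x'}).$$

Finally, $200q^2\le e^{3s/4}$ when $s\ge8+3\ln q$. $\square$

## Appendix C. The Lower Bound

We hide directions by a random orthogonal embedding, as in Woodworth and Srebro (2016) and Rudomanov et al. (2026a). Threshold chains go back to Nemirovsky and Yudin (1983). The construction below differs from these by tying each threshold to the function value and by adding a hidden wall.

### C.1 The hard functions

Take $x^0=0$ and set

$$m=\lfloor H/700\rfloor\ge2,\qquad D=\frac q{160},\qquad\rho=\frac D{\sqrt{m+4}},\qquad Q=\rho^2,\qquad\ell=\ln(1+Q).$$

Define the levels $T_j=8^{2m-j}$ for $1\le j\le m$. Since $q\ge H^{3/2}\ge(700m)^{3/2}$ and $m+4\le3m$, we have $\rho\ge64m\ge128$. Consequently

$$2\ln T_1\le\rho/7,\qquad\ell\le\rho/12. \tag{12}$$

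An instance is specified by orthonormal vectors $u_0,\dots,u_m\in\mathbb R^d$, an index $J\in\{1,\dots,m-1\}$ and a position $b\in[\rho/4,\rho/2]$. Write $\xi_j=\xi_j(x)=\langle u_j,x\rangle$. For $t\ge1$ define $m$ *legs*, a *wall* and a *radial term*:

$$\begin{aligned}r_j(x,t)&=\rho-\xi_j-2\ln t-\rho\ln(1+t/T_j),\qquad1\le j\le m,\\r_0(x,t)&=\xi_J-\xi_0-b-1-2\ln(4t/T_J),\\r_\infty(x,t)&=\|x\|-2D-2\ln t .\end{aligned}$$

Let $\psi(r)=e^r-1-r$ for $r>0$ and $\psi(r)=0$ for $r\le0$. For a set $S\subseteq\{0,1,\dots,m,\infty\}$, put

$$P_S(x,t)=t+\frac tQ\sum_{i\in S}\psi(r_i(x,t)),\qquad F_S(x)=\min_{t\ge1}P_S(x,t).$$

The minimum is attained because $P_S\ge t$. Let $t_S(x)$ be the smallest minimizer. When $S$ contains all indices, we write $P$, $f$ and $t(x)$. We say that term $i$ *vanishes* at $(x,t)$ if $r_i(x,t)\le0$.

All terms vanish at $(x^\star,1)$, where

$$x^\star=2\rho u_0+\rho\sum_{j=1}^mu_j .$$

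For the wall this follows from (12). Hence $f^\star=1$ and $\|x^\star\|=D$.

**Lemma 7 (Regularity).** Each $F_S$ is convex and differentiable. With $t=t_S(x)$,

$$\sum_{i\in S}\psi(r_i(x,t))\le Q,\qquad r_i(x,t)\le\ell\ \ (i\in S),\qquad t\le F_S(x)\le2t. \tag{13}$$

The function $f$ satisfies Assumption 2 with $L_0=L_1=160$.

*Proof. Convexity.* The function $(u,t)\mapsto t\psi(u-\ln t)$ is $C^1$ on $\{t>0\}$ and nondecreasing in $u$. It is zero for $t\ge e^u$. For $t<e^u$ its Hessian is

$$\begin{pmatrix}e^u&-1\\-1&1/t\end{pmatrix}\succeq0 .$$

A line meets the curve $t=e^u$ at most twice, so this function is convex. Each $r_i+\ln t$ is jointly convex in $(x,t)$. Therefore $P_S$ is jointly convex, and $F_S$ is convex.

The $C^1$ function $P_S(\cdot,t_S(x))$ majorizes $F_S$ and touches it at $x$. So $F_S$ is differentiable at $x$, with the same gradient.

*Optimality in $t$.* Put $p_i=\psi'(r_i(x,t))$ and $\kappa_i=-t\,\partial_tr_i\in[2,2+\rho]$. The condition $\partial_tP_S\ge0$ reads

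$$\sum_{i\in S}\big(\kappa_ip_i-\psi(r_i)\big)\le Q,$$

with equality if $t>1$. Since $0\le\psi\le\psi'$, it implies $\sum p_i\le Q$, and (13) follows. If $t>1$, equality gives $(2+\rho)\sum p_i\ge Q$. The vector $\mathbf p=(p_i)$ then satisfies

$$\|\mathbf p\|\ge\frac{\rho^2}{(2+\rho)\sqrt{m+2}}\ge1. \tag{14}$$

*The gradient is not small.* From now on $S$ contains all indices. Let $n_j=-u_j$ for $1\le j\le m$, and let $n_0=u_J-u_0$. The Gram matrix of these vectors has eigenvalues $1$ and $(3\pm\sqrt5)/2$, which lie in $[1/3,3]$. With $\mathbf n=\sum_{i=0}^mp_in_i$,

$$\nabla f(x)=\frac tQ\Big(\mathbf n+p_\infty\frac x{\|x\|}\Big),$$

where the last term is omitted if $p_\infty=0$.

If $p_i>0$ for some $i\le m$, then $r_i(x,t)>0\ge r_i(x^\star,t)$, so $\langle n_i,x-x^\star\rangle>0$. Thus $\langle\mathbf n,x\rangle\ge-D\|\mathbf n\|$. If $p_\infty>0$, then $\|x\|>2D$, and so $\langle\mathbf n,x/\|x\|\rangle\ge-\|\mathbf n\|/2$. In all cases

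$$(Q/t)^2\|\nabla f(x)\|^2\ge\tfrac12(\|\mathbf n\|^2+p_\infty^2)\ge\tfrac16\|\mathbf p\|^2 .$$

Treating $t=1$ directly and using (14) for $t>1$, we obtain

$$\frac tQ(1+\|\mathbf p\|)\le5(1+\|\nabla f(x)\|). \tag{15}$$

*Smoothness.* Keep $t=t(x)$ fixed and consider $P(\cdot,t)$ on the unit ball around $x$. There each $r_i$ with $i\le m$ changes by at most $\sqrt2$, and $r_\infty$ changes by at most $1$. We have $\psi''\le1+\psi'=e^{\max\{r,0\}}$. The radial term has Hessian eigenvalues $\psi''$ and $\psi'/\|x'\|$ at a point $x'$, and it is zero for $\|x'\|\le2D$. By (15), the gradient of $P(\cdot,t)$ is therefore Lipschitz on this ball with constant

$$(3e^{\sqrt2}+e)\,\frac tQ\,(1+\|\mathbf p\|)\le L:=80(1+\|\nabla f(x)\|).$$

Since $f\le P(\cdot,t)$, the convex function $E(x')=f(x')-f(x)-\langle\nabla f(x),x'-x\rangle$ satisfies $0\le E(x')\le\frac L2\|x'-x\|^2$ on the ball.

Let $\delta=\|x'-x\|\le1/2$, and move from $x'$ by a distance $\delta$ in the direction of $\nabla E(x')$. Convexity gives $\delta\|\nabla E(x')\|\le\frac L2(2\delta)^2$. Thus $\|\nabla f(x')-\nabla f(x)\|\le2L\delta$, as required. $\square$

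**Lemma 8 (Levels).** Let $1\le j\le m$.

(a) If $j\in S$ and $\xi_j\le\rho/2$, then $t_S(x)\ge T_j/4$.

(b) If $\xi_j\ge-1$ and $t\ge2T_j$, then leg $j$ vanishes at $(x,t)$.

(c) If $\xi_J\le b$, $\xi_0\ge-1$ and $t\ge T_J/4$, then the wall vanishes at $(x,t)$.

(d) If $\xi_J>b+\lambda$ and $\xi_0\le1$, then $f(x)\ge\frac14T_Je^{(\lambda-2-\ell)/2}$.

(e) $f(x)\ge e^{(\|x\|-2D-\ell)/2}$ for all $x$, and $f(0)\le2T_1$.

*Proof.* (a) If $t<T_j/4$, then (12) gives $r_j\ge\rho(\frac12-\frac17-\ln\frac54)>\rho/12\ge\ell$. This contradicts (13).

(b) We have $r_j\le\rho+1-\rho\ln3<0$.

(c) This is immediate from the definition of $r_0$.

(d) Use $r_0(x,t(x))\le\ell$ and $f(x)\ge t(x)$.

(e) The first claim follows in the same way from $r_\infty(x,t(x))\le\ell$. For the second, all terms vanish at $(0,2T_1)$. $\square$

**Rescaling.** By Lemma 7, the function

$$x\mapsto\frac{160L_0}{L_1^2}\,f\Big(\frac{L_1x}{160}\Big)$$

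satisfies Assumptions 1 and 2 with the prescribed $L_0,L_1,R$. By Lemma 8(e), its initial gap is at most $40\cdot64^mL_0/L_1^2\le e^HL_0/L_1^2\le\Delta$.

We continue in the units of $f$. Since $T_m=8^m\ge e^{H/700}$, in these units

$$\varepsilon\le\bar\Delta\le T_m/8,$$

and $s$-locality means distance at most $s/160$. By Lemma 8(a) and $T_m\ge64$,

$$\text{every }\varepsilon\text{-solution has }\xi_m>\rho/2. \tag{16}$$

### C.2 Proof of Theorem 2

Fix a method with queries $x_0=0,\dots,x_{N-1}$ and output $x_N$. If it stops early, let it repeat its last query. A run *succeeds* if its output is an $\varepsilon$-solution and it is $s$-local (for the first bound) or $s$-stable (for the second). Suppose that the method succeeds with probability at least $3/4$ on every instance. Set

$$\lambda=s\quad\text{in the local case},\qquad\lambda=2s+\ell+10\quad\text{in the stable case}.$$

**Step 1: bounded points.** An $s$-local run has queries of norm at most $Ns$. By Lemma 8(e), the queries of an $s$-stable run and all $\varepsilon$-solutions also have bounded norm. So there is a number $R_{\max}$, independent of $d$ and of the instance, that bounds all points of a successful run. Modify the method so that, once it would exceed this norm, it uses only the point $0$. This does not lower its success probability.

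Draw $(u_0,\dots,u_m)$, $J$ and $b$ uniformly, independently of each other and of the method's random seed.

**Step 2: a reference run.** Let $S_k=\{1,\dots,k,\infty\}$. We run the method against an oracle that keeps a counter, starting from $k_0=0$. At the query $x_n$, if

$$k_n<m\qquad\text{and}\qquad t_{S_{k_n}}(x_n)<2T_{k_n+1},$$

the oracle sets $k_{n+1}=k_n+1$, and we say that $x_n$ *reveals* leg $k_{n+1}$. Otherwise it sets $k_{n+1}=k_n$. It then returns the value and gradient of $F_{S_{k_{n+1}}}$ at $x_n$. This run does not depend on $(J,b)$. Below, $x_n$ denotes its points.

Let $\mathcal G$ be the event that

$$|\xi_i(x_n)|\le1\qquad\text{for all }n\le N\text{ and all }i\in\{0\}\cup\{k_n+1,\dots,m\}.$$

To bound its probability, fix $k$ and consider the run in which the counter may not exceed $k$. Its $n$-th point depends only on the seed and $u_1,\dots,u_k$, and it equals $x_n$ whenever $k_n\le k$. Given these data, each remaining $u_i$ is uniform on the unit sphere of a subspace of dimension $d-k$. Chebyshev's inequality and a union bound over $k,i,n$ give

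$$\mathbb P(\mathcal G^c)\le\frac{(m+1)^2(N+1)R_{\max}^2}{d-m}\le\frac14$$

for large $d$. From now on, assume $\mathcal G$.

Let $n^*$ be the first index $n<N$ with $\xi_J(x_n)>b$, and let $n^*=N$ if there is none. A query that reveals leg $J+1$ has $t_{S_J}<2T_{J+1}=T_J/4$. By Lemma 8(a), it has $\xi_J>\rho/2\ge b$. No query before $n^*$ can do this, so

$$k_{n^*}\le J. \tag{17}$$

**Step 3: the true run agrees with the reference run through $x_{n^*}$.** Let $n<n^*$, $k=k_{n+1}$ and $t=t_{S_k}(x_n)$. By (17), $k\le J<m$.

We claim that $t\ge2T_{k+1}$. If $x_n$ revealed nothing, this is the oracle's rule. Otherwise $\xi_k(x_n)\le1$, and Lemma 8(a) gives $t\ge T_k/4=2T_{k+1}$.

By Lemma 8(b), all legs $j>k$ vanish at $(x_n,t)$. Also $t\ge2T_{J+1}=T_J/4$ and $\xi_J(x_n)\le b$, so the wall vanishes by Lemma 8(c). Hence

$$f(x_n)\le P(x_n,t)=F_{S_k}(x_n).$$

Since $f\ge F_{S_k}$ everywhere and both functions are differentiable, their values and gradients agree at $x_n$. By induction on $n$, the true run has the same points $x_0,\dots,x_{n^*}$.

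**Step 4: success requires landing just past the wall.** If $n^*=N$, then (17) and $\mathcal G$ give $\xi_m(x_N)\le1$. By (16), the output is not an $\varepsilon$-solution.

Suppose instead that $n^*<N$. Since $\xi_J(x_{n^*})>b>1$, the event $\mathcal G$ forces $k_{n^*}\ge J$. Together with (17), this gives

$$k_{n^*}=J. \tag{18}$$

We show that the run fails if $\xi_J(x_{n^*})>b+\lambda$.

*Local case.* We have $\xi_J\le b$ on the convex hull of the earlier queries. So $x_{n^*}$ is at distance more than $s$ from that hull, and the run is not $s$-local.

*Stable case.* By (18), some query $x_i$ with $i<n^*$ revealed leg $J$. Thus $t_{S_{J-1}}(x_i)<2T_J$. Evaluate $P$ at $(x_i,2T_J)$. All residuals decrease in $t$, so (13) shows that the values of $\psi$ over $S_{J-1}$ sum to at most $Q$. The other terms vanish by Lemma 8(b) and (c). Hence

$$f(x_i)\le4T_J,\qquad\Delta_{x_i}+\bar\Delta\le5T_J .$$

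On the other hand, Lemma 8(d) gives

$$\Delta_{x_{n^*}}\ge\tfrac14T_Je^{s+4}-1>5T_Je^s .$$

The run is not $s$-stable.

**Step 5: counting.** By Step 4, success on $\mathcal G$ implies that, for some $n<N$,

$$J=k_n\qquad\text{and}\qquad\xi_J(x_n)-\lambda\le b<\xi_J(x_n).$$

Condition on the seed and the vectors $u_i$. This fixes the reference run and leaves $(J,b)$ uniform. For each $n$, the displayed event then has probability at most

$$\frac1{m-1}\cdot\frac{4\lambda}\rho\le\frac{8\lambda}{m\rho}.$$

Therefore $\frac34\le\frac14+8N\lambda/(m\rho)$, that is,

$$N\ge\frac{m\rho}{16\lambda}.$$

Finally, $m\rho=mq/(160\sqrt{m+4})=\Omega(q\sqrt H)$ and $\ell=O(\ln q)$. Both bounds of Theorem 2 follow. $\square$

## Appendix D. Remaining Proofs

**Proof of Theorem 3.** The upper bounds follow from Theorem 1, with the method stopped when its call budget is reached.

For the terms other than $q\sqrt H/s$, we use Theorem 4.1 of Rudomanov et al. (2026b). It concerns convex functions satisfying

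$$\|\nabla f(x)-\nabla f(y)\|\le\Big(L_0'+L_1'\sup_{u\in[x,y]}G_u\Big)\|x-y\|\qquad\text{for all }x,y,$$

with $L_0'>0$, $L_1'\ge0$, a minimizer within distance $R$, and the oracle of Assumption 3. It states that, for $\alpha\le1/4$ and $4\varepsilon\le L_0'R^2$, an unrestricted randomized method needs a number of calls $N$ with

$$1+N=\Omega\Big(1+L_1'R+\sqrt{L_0'R^2/\varepsilon}+V\ln\frac e\alpha\Big).$$

Suppose that $\Delta=\infty$ and $8\varepsilon\le L_0R^2$. Take $(L_0',L_1')=(L_0/2,L_1/2)$. By Grönwall's inequality, these functions satisfy Assumption 2. This gives the terms $q$, $\sqrt U$ and $V\ln(e/\alpha)$. For $q$ above an absolute constant, we have $H=q^{2/3}\ge1400$ and $q^2\le e^{H/700}$, so Theorem 2 gives the remaining term. For smaller $q$, that term is $O(1)$.

Suppose instead that $\varepsilon\le L_0/L_1^2$. Take $(L_0',L_1')=(L_0,0)$. These functions have initial gap at most $L_0R^2/2\le\Delta$. This gives the terms $\sqrt U$ and $V\ln(e/\alpha)$, and here $q\le\sqrt U$. If $H\ge1400$, Theorem 2 gives the remaining term. Otherwise that term is $O(q)$.

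In the stable case, $s+\ln q\le2s$ throughout the stated range. $\square$

**Proof of Corollary 1.** Apply Theorem 2 with $s=cq^{1/3}/(2C)$. For large $q$, its lower bound exceeds $Cq$. So on some instance, the probability of an $s$-stable run with an accurate output is below $3/4$. The output is inaccurate with probability at most $1/8$. Hence the run is not $s$-stable with probability at least $1/8$. $\square$

**Proof of Theorem 4.** Assumption 2 at $x^\star$ implies $\mu\le L_0$. Let $R_j=2^{-j}R$, and let $n$ be the least integer $n\ge0$ with $\mu R_n^2/8\le\varepsilon$. For $j=0,\dots,n$, run SLM from the previous output (from $x^0$ when $j=0$) with radius $R_j$ and parameters

$$\varepsilon_j=\max\{\varepsilon,\mu R_j^2/8\},\qquad\alpha_j=2^{j-n-1}\alpha,\qquad L_{1,j}=\max\{L_1,9/R_j\}.$$

The failure probabilities sum to less than $\alpha$. For $j<n$, strong convexity places the output of round $j$ within $R_{j+1}$ of $x^\star$. The last output is an $\varepsilon$-solution. By (11), each round starts within $s/L_1$ of the last query of the preceding round, so the whole run is $s$-local.

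Put $q_j=\max\{2^{-j}q,9\}$. We have $L_0R_j^2/\varepsilon_j\le8L_0/\mu$ and $R_j^2/\varepsilon_j^2\le32\cdot4^{j-n}/(\mu\varepsilon)$. By Theorem 1, round $j$ costs

$$O\Big(q_j+\frac{q_j^{4/3}}s+\sqrt{\frac{L_0}\mu}+4^{j-n}\frac{\sigma^2}{\mu\varepsilon}\Big(n-j+\ln\frac e\alpha\Big)\Big).$$

Sum over $j$ and use $n+1=O(\ln(e+\mu R^2/\varepsilon))$. $\square$
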